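# Lifelong Linear Bandits on Ellipsoids: Adapting to an Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces $N$ linear bandit tasks one after the other, each for $T$ rounds, on an ellipsoid in $\mathbb R^d$. Guarantees for transfer between such tasks usually assume that the parameters lie exactly in a subspace, and that the learner is told its dimension. We show that neither assumption is needed. We give a polynomial-time algorithm whose regret on every sequence of tasks is, up to logarithmic factors, at most
$$\min_{m\ge1}\Big\{Nm\sqrt T+d\sqrt{mNT}+NT\min\big(\Delta_m/\beta,\sqrt{\Delta_m}\big)\Big\}.$$
Here $\Delta_m$ is the mean squared distance from the parameters to the best $m$-dimensional subspace, and $\beta\ge 0$ is their smallest norm. The algorithm knows none of these quantities and needs no task diversity. We prove a matching lower bound for every decay profile of $(\Delta_m)_{m\ge2}$ and every $\beta$. Selecting the size of the representation therefore costs at most logarithmic factors. The algorithm tracks the subspace with a complex-valued Oja iteration, and audits its own approximation error by a test that is much cheaper than learning the missing directions.

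## 1 Introduction

### 1.1 Model

Let $d,N\ge2$. Tasks $n=1,\dots,N$ arrive in order, and each lasts $T$ rounds. The action set is a known ellipsoid $\{c+A^{1/2}w:\|w\|\le1\}\subset\mathbb R^d$, with $A$ positive definite. In round $t$ of task $n$, the learner plays $x_{n,t}=c+A^{1/2}w_{n,t}$ and observes $x_{n,t}^\top\theta_n+z_{n,t}$. The noise variables are centered and have variance at most $1$. They are independent of each other and of the learner's randomization.

The parameters are unknown, fixed in advance, and satisfy $\|A^{1/2}\theta_n\|\le1$. Nothing else is assumed about them. Replacing $\theta_n$ by $A^{1/2}\theta_n$ and $c$ by $A^{-1/2}c$, we take $A=I$ from now on. With $\Theta=(\theta_1,\dots,\theta_N)$, the regret is
$$R(\Theta):=\mathbb E\sum_{n=1}^N\sum_{t=1}^T\big(\|\theta_n\|-w_{n,t}^\top\theta_n\big).$$
A round of task $n$ costs at most $2\|\theta_n\|$.

The structure shared by the tasks is measured by the tail of the singular values of $\Theta$:
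$$\Delta_m(\Theta):=\frac1N\sum_{i>m}\sigma_i(\Theta)^2=\min_{\dim U\le m}\frac1N\sum_{n=1}^N\operatorname{dist}(\theta_n,U)^2 .$$
We write
$$f(m):=Nm\sqrt T+d\sqrt{mNT},\qquad \psi_\beta(a):=\min(a/\beta,\sqrt a),\qquad L:=\lceil2\log_2(dT)\rceil+3,$$
with $\psi_0(a)=\sqrt a$. The symbols $O$, $\Omega$ and $\lesssim$ hide only universal constants. We use $\widetilde O$, which also hides logarithms, when quoting other work. The orthogonal projections on a subspace $S$ and on its complement are $P_S$ and $P_S^\perp$, and $u^*$ is the conjugate transpose of $u$.

### 1.2 Our contribution

The amount of exploration a task deserves depends on the dimension of the representation. If the learner guesses too high, it wastes rounds on every task. If it guesses too low, it commits to poor actions, and their rewards do not reveal what it has missed. We ask whether a learner that knows neither the right dimension nor the quality of any low-rank approximation can do as well as one that knows both.

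The answer is yes, up to logarithmic factors. Our algorithm ATC (Audit-Then-Commit) satisfies, for every $\Theta$ and with $\beta=\min_n\|\theta_n\|$,
$$R(\Theta)=O\Big(L^4\min_{m\ge1}\big\{f(m)+NT\psi_\beta(\Delta_m(\Theta))\big\}\Big).\tag{1}$$
This holds for all $d,N,T$, with no burn-in term, and ATC runs in polynomial time. We also prove a lower bound that matches (1), up to the factor $L^4$, on each of the classes defined next.

### 1.3 Adaptive minimax optimality

Let $\bar m=\min(d,N)$. A *profile* is a sequence $a=(a_2,\dots,a_{\bar m})$ with $a_2\ge\dots\ge a_{\bar m}=0$. For $\beta\in[0,1]$, define
$$\mathcal C(a,\beta):=\{\Theta:\ \beta\le\|\theta_n\|\le1\text{ for all }n,\ \ \Delta_m(\Theta)\le a_m\text{ for }2\le m\le\bar m\},$$
$$\rho(a,\beta):=\min\Big(NT,\ \min_{2\le m\le\bar m}\{f(m)+NT\psi_\beta(a_m)\}\Big).$$
We call an algorithm *adaptively minimax optimal* if, without being given $(a,\beta)$, its worst regret on every $\mathcal C(a,\beta)$ is within logarithmic factors of the minimax regret of that class. We show that ATC has this property and that the minimax rate is $\rho(a,\beta)$.

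For example, on tasks of rank at most $m\in[2,\bar m]$ the rate is $\min(NT,f(m))$, and ATC attains it without knowing $m$. For tasks of unit norm with $\Delta_m\le m^{-\alpha}$, which may have full rank, the rate is
$$\min\Big\{NT,\ \ Nd\sqrt T,\ \ NT^{\frac{\alpha+2}{2\alpha+2}}+NT\big(d^2/(NT)\big)^{\frac{\alpha}{2\alpha+1}}\Big\}$$
up to constants depending on $\alpha>0$. ATC attains it without knowing $\alpha$.

### 1.4 Related Work

**Different settings.** Yang et al. (2021), Hu et al. (2021) and Cella et al. (2023) study tasks that are played concurrently. Cella et al. do not need the rank, but their action sets are finite and random, so that greedy play explores enough. Hu et al. allow a known misspecification level $\zeta$, at an additional cost $\widetilde O(NT\sqrt d\,\zeta)$. For sequential tasks, Qin et al. (2022) and Duong et al. (2024) assume an exact and known rank $m$, and norms bounded away from zero. Bilaj et al. (2024) consider i.i.d. tasks near a subspace. As Duong et al. (2024) observe, the resulting bound can be as large as the cost $Nd\sqrt T$ of solving the tasks separately.

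**Regret upper bounds.** For sequential tasks of rank $m$, Qin et al. (2022) obtain $\widetilde O(Nm\sqrt T+dm\sqrt{NT})$ under a diversity assumption. Yang et al. (2022) state $\widetilde O(f(m))$ for known rank and unit norms, but Duong et al. (2024) identify an invalid step in the proof. Without diversity, Duong et al. (2024) prove
$$\widetilde O\big(Nm\sqrt T+(NT)^{2/3}dm^{1/3}+Nd^2+Tmd\big),$$
and Duong et al. (2026) improve this to $\widetilde O(Nm\sqrt T+(NT)^{2/3}d+Nd^2+Tm)$. When $\Delta_m=0$, the bound (1) is $\widetilde O(f(m))$, even though $m$ is not an input.

**Regret lower bounds.** The bound $\Omega(f(m))$ for exact rank is due to Yang et al. (2021); see also Qin et al. (2022). For general profiles we need hard tasks that lie close to one common line. We build them from the local, constant-norm Assouad family of Zhang, Hadiji and Combes (2025).

**Computational complexity.** Duong et al. (2024) run exponential weights on a cover of the set of subspaces. Their 2026 algorithm is efficient, through a reduction to online PCA. ATC uses only projections and rank-one updates.

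**Related problems.** Model selection in bandits often has a polynomial price (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Foster et al. (2019) select among linear contextual models by exploiting the fact that an approximation error can be estimated faster than it can be removed. Our audit rests on the same principle.

Several other ingredients also have precedents.

- The quadratic cost of committing on a curved set goes back to Rusmevichientong and Tsitsiklis (2010).
- Zhang, Hadiji and Combes (2025) handle an unknown norm in a single task by doubling the sample size until the estimated norm crosses a threshold. They remove the center $c$ by differencing rewards. We use both devices.
- Adaptive measurements save dimension factors in bandit phase retrieval and eigenvector problems (Lattimore and Hao, 2021; Huang et al., 2021).
- The iteration of Oja (1982) is analyzed on adversarial streams through the growth of its iterates by Price and Xun (2024). Zhang and Balzano (2016) use determinants to analyze subspace tracking.
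- Bhaskara et al. (2019) grow a subspace by sampling residuals. Cao et al. (2022) and Yang et al. (2022) count added directions by volume arguments.

We prove the versions that we need.

## 2 Regret lower bound

The lower bound applies even to algorithms that know the class.

**Theorem 2.1.** *Let $c=0$ and let the noise be standard Gaussian. For every profile $a$, every $\beta\in[0,1]$ and every algorithm, some $\Theta\in\mathcal C(a,\beta)$ has $R(\Theta)\ge\rho(a,\beta)/1280$.*

**Proof.** We first treat a single task. Let $e_0,\dots,e_p$ be orthonormal in $\mathbb R^d$ and let $T'$ be a horizon. Take $0<h\le b\le1$ with $h\le p/(3\sqrt{T'})$. Put $\nu=\sqrt{h/(bp)}$ and
$$\theta(\xi)=b\Big(\sqrt{1-h/b}\;e_0+\nu\sum_{i=1}^p\xi_ie_i\Big),\qquad\xi\in\{-1,1\}^p .$$
These vectors have norm $b$ and squared distance $bh$ to the line $\mathbb Re_0$. We claim that every algorithm has regret at least $T'h/16$ on average over a uniform $\xi$.

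For $\|w\|\le1$ we have $b-w^\top\theta(\xi)\ge\frac b2\|w-\theta(\xi)/b\|^2$. The average regret is therefore at least $\frac b2\sum_{i=1}^pV_i$, where
$$V_i=\mathbb E\sum_{t\le T'}(w_{t,i}-\nu\xi_i)^2$$
and the expectation includes $\xi$.

Suppose that $V_i\le T'\nu^2/8$. The relative entropy between the observations under $\xi$ and under $\xi$ with coordinate $i$ flipped is, on average over $\xi$,
$$2b^2\nu^2\,\mathbb E\sum_tw_{t,i}^2\le4b^2\nu^2(V_i+T'\nu^2)\le\frac{9h^2T'}{2p^2}\le\frac12 .$$
By the Pinsker and Jensen inequalities, any estimator of $\xi_i$ errs with probability at least $1/4$. When the sign of $\sum_tw_{t,i}$ errs, we have $\sum_t(w_{t,i}-\nu\xi_i)^2\ge T'\nu^2$. This gives $V_i\ge T'\nu^2/4$, a contradiction. Hence $V_i>T'\nu^2/8$ for all $i$, which proves the claim.

Now let $m$ be the smallest index in $[2,\bar m]$ with $NT\psi_\beta(a_m)\le f(m)$. Set
$$h=\tfrac1{20}\min\big(1,f(m)/(NT)\big),\qquad b=\max(\beta,h).$$
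Then $\rho(a,\beta)\le40NTh$. If $m>2$, minimality and $f(m-1)\ge f(m)/2$ give $h\le\psi_\beta(a_{m-1})$, and hence $bh\le a_{m-1}$. So $\mathcal C(a,\beta)$ contains every matrix of rank at most $m$ whose columns have norm $b$ and squared distance at most $bh$ to $\mathbb Re_0$. There are two cases.

*Case $Nm\sqrt T\ge f(m)/2$.* Take $p=m-1$ and $T'=T$. Then $h\le p/(5\sqrt T)$. Give each task an independent $\xi$. All tasks lie in the span of $e_0,\dots,e_{m-1}$.

*Case $d\sqrt{mNT}\ge f(m)/2$.* Take $p=d-1$ and form $m-1$ groups of $\lfloor N/(m-1)\rfloor$ consecutive tasks. Each group shares one independent $\xi$, and leftover tasks equal $be_0$. The rank is at most $m$. A group is a single task of horizon $T'\le NT/(m-1)$, and $h\le\sqrt2\,p/(5\sqrt{T'})\le p/(3\sqrt{T'})$. The groups cover at least half of the tasks.

In both cases, apply the claim to each task or group conditionally on the parameters of the others. The average regret is at least $NTh/32\ge\rho(a,\beta)/1280$. ∎

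## 3 The ATC algorithm

ATC maintains estimators with geometrically increasing budgets, each of which learns across tasks. On a new task it calls them in turn, until one returns an estimate that is large compared with that estimator's audited error level. It then commits. Throughout,
$$\varepsilon:=10^{-3},\qquad\eta:=\varepsilon/d^2,\qquad\ell(v):=\min(\eta\|v\|^2,1).$$

### 3.1 Algorithm description

**Probes.** Let $\theta$ be the current task. To *measure along* a real vector $u$ with $\|u\|\le1$, play $w=u$, then $w=-u$, and halve the difference of the rewards. This gives $u^\top\theta$ plus noise of variance at most $1/2$. For complex $u$, measuring along its real and imaginary parts gives $u^*\theta+z$ with $\mathbb E|z|^2\le1$.

Fix an integer budget $B$ and write $\phi=\sqrt B\,\theta$. Given a real subspace $S$, let $r=P_S^\perp\phi$. Measuring along $P_S^\perp u$ gives $u^*r/\sqrt B$ plus noise. We use four probes.

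- $\mathrm{Fit}(H)$, for a real subspace $H$. Measure $\lceil B/\dim H\rceil$ times along each vector of an orthonormal basis of $H$. Return the resulting unbiased estimate $\hat\phi$ of $P_H\phi$. Then
$$\mathbb E\|\hat\phi-\phi\|^2\le\operatorname{dist}(\phi,H)^2+(\dim H)^2/2.\tag{2}$$

- $\mathrm{Narrow}(S,Q)$, for a complex subspace $Q$ of dimension at most $k$. Multiply an orthonormal basis of $Q$ by one uniformly random phase. For each resulting vector $q$, measure $\lceil B/k\rceil$ times along $P_S^\perp q$. Return the resulting unbiased estimate $\tilde p=P_Qr+\zeta$. Then $\mathbb E\|\zeta\|^2\le k^2$. Because of the random phase, $\omega\zeta$ has the same law as $\zeta$ whenever $|\omega|=1$.

- $\mathrm{Wide}(S)$. Draw $g_1,\dots,g_B$ independently and uniformly on the unit sphere of $\mathbb C^d$. Let $y_l$ be a measurement along $P_S^\perp g_l$, and return $\tilde r=(d/\sqrt B)\sum_lg_ly_l$. Since $\mathbb E|y_l|^2\le2$,
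$$\mathbb E\tilde r=r,\qquad\mathbb E\|\tilde r-r\|^2\le2d^2.\tag{3}$$

- $\mathrm{Audit}(S)$. Draw $g$ uniformly from $\{\pm d^{-1/2}\}^d$. For $l=1,2$, draw a random sign $s_l$, average $B$ measurements along $s_lP_S^\perp g$, and multiply by $s_l\sqrt B$. The result $Y_l$ is $g^\top r$ plus symmetric noise of variance at most $1/2$. Return
$$Z=\operatorname{clip}(\sqrt{\eta d}\,Y_1)\operatorname{clip}(\sqrt{\eta d}\,Y_2),$$
where clip is the projection on $[-1,1]$.

We only use $\dim H\le3B$ and $k\le B$, so each probe takes at most $8B$ rounds.

**The estimator with budget $B$.** The estimator holds a guess $k$, initially $4$, and announces the error level
$$\kappa(k):=\sqrt{k^2+kd^2/N}.$$
If $k>B$, it returns $\hat\theta=0$. If $d\le k\le B$, it returns $\mathrm{Fit}(\mathbb R^d)/\sqrt B$. In these two cases the guess never changes again.

Otherwise it runs epochs of Algorithm 1, and doubles $k$ once $G_k$ of them have ended. The parameters are
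$$n_k=\lceil d^2/k\rceil,\quad G_k=\lceil N/n_k\rceil,\quad D=200kL,\quad D_i=2^{L-1-i}D,\quad\gamma_i=\frac{k}{128LD_i}.$$

> **Algorithm 1: one epoch with guess $k$**
>
> Set $S_0=\dots=S_{L-1}=\{0\}$ and set the score to $0$. Draw independent standard complex Gaussian matrices $X_1,\dots,X_L\in\mathbb C^{d\times k}$. For each task received:
>
> 1. *Track.* For each level $i=1,\dots,L$, let $Q=\operatorname{range}(X_i)$ and compute
> $$\tilde r=\mathrm{Wide}(S_{i-1}),\qquad\tilde p=\mathrm{Narrow}(S_{i-1},Q),$$
> $$\hat\phi_i=\mathrm{Fit}\big(S_{i-1}+\operatorname{Re}Q+\operatorname{span}(\operatorname{Re}\tilde r)\big).$$
> Then update $X_i\leftarrow X_i+\eta\,\tilde r\,\tilde p^*X_i$.
> 2. *Audit.* Add $\mathrm{Audit}(S_{L-1})$ to the score.
> 3. *Store.* For each $i=1,\dots,L-1$ with $\dim S_i<k/4$, let $v=P_{S_i}^\perp\hat\phi_i$. With probability $\gamma_i\ell(v)$, replace $S_i$ by $S_i+\operatorname{span}(v)$.
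> 4. Return $\hat\theta=\hat\phi_L/\sqrt B$. End the epoch if the score is at least $100D$ (an *alarm*), or if $n_k$ tasks have been processed.

Here $\operatorname{Re}Q=\{\operatorname{Re}q:q\in Q\}$ has dimension at most $2k$, so the argument of Fit has dimension at most $3k$.

A call to the estimator is allotted $32LB$ rounds. Each probe has a fixed slot of $8B$ rounds, and unused rounds play $w=0$. Different levels therefore use disjoint sets of noise variables.

**The bandit algorithm.** Let $B_j=4000L\cdot2^{j-1}$. Let $J\ge0$ be the largest integer with $32L(B_1+\dots+B_J)\le T$, and note that $J\le L$.

> **Algorithm 2: ATC**
>
> Create independent estimators with budgets $B_1,\dots,B_J$. On each task:
>
> 1. *Explore.* For $j=1,\dots,J$, read the level $\kappa$ announced by estimator $j$, then call that estimator to get $\hat\theta$. Stop as soon as $B_j\|\hat\theta\|\ge\kappa\sqrt T$.
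> 2. *Commit.* If the test succeeded, play $w=\hat\theta/\|\hat\theta\|$ for the rest of the task. Otherwise play $w=0$.

**Remark 3.1 (Computational complexity).** Only the range of $X_i$ matters, so it can be orthonormalized after each update. A direct implementation takes $O(Td^2+L^2d^3)$ arithmetic operations per task and $O(L^2d^2)$ memory.

### 3.2 Regret upper bound

This section states the steps of the analysis, and Appendix A proves them. We assume $4000L\le B\le T$, as holds for every budget used by ATC. Statements about epochs concern guesses with $k<d$ and $k\le B$.

**The audit.** In the units of $\phi$, a wide probe has squared error of order $d^2$. The size of a residual is much easier to estimate than its direction.

**Lemma 3.1.** *The output of $\mathrm{Audit}(S)$ satisfies $|Z|\le1$ and*
$$\ell(r)/216\le\mathbb EZ\le\ell(r),\qquad\mathbb EZ^2\le2\ell(r)+2\eta^2d^2.$$

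An epoch has at most $d^2$ tasks, so the terms $2\eta^2d^2$ sum to less than one. The score thus follows the accumulated residual loss. In particular, the alarm limits the error of an epoch even when the guess is wrong.

**The tracker.** When the guess is large enough, one level captures almost all of its input.

**Lemma 3.2.** *Run the tracking update of one level on deterministic residuals $r_1,\dots,r_n$, with $n\le n_k$. Let $Q_s$ be the range of its matrix before step $s$. Suppose that a real subspace $V$ of dimension at most $k/2$ satisfies $\eta\sum_s\operatorname{dist}(r_s,V)^2\le k/16$. Then*
$$\mathbb E\sum_{s=1}^n\frac{\eta\|r_s-P_{Q_s}r_s\|^2}{1+\eta\|r_s\|^2}\le3\varepsilon\sum_{s=1}^n\ell(r_s)+kL.$$

This lemma is the reason for using complex numbers. The errors of the probes are invariant under rotations of phase. By Jensen's formula, such errors cannot decrease the expected logarithm of the modulus of a determinant. The volume of the tracker therefore grows at least as fast as that of a noiseless product, whatever the order of the tasks. Such growth is possible only if the tracker is aligned with its input.

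**On the design of the levels.** The term $3\varepsilon\sum_s\ell(r_s)$ prevents a single tracker from being accurate enough, so the next level works on what is left. The stored subspace $S_i$ serves two purposes. It is small, so the residuals passed to level $i+1$ remain close to a low-dimensional subspace. It also does not depend on level $i+1$, so Lemma 3.2 applies to that level. Each level then halves the bound on the loss.

**Lemma 3.3.** *Let $\dim U\le m$ with $m\ge1$, and let $k\ge10^4mL^2$. Start an epoch on deterministic tasks $\phi_1,\dots,\phi_n$ with $n\le n_k$ and $\eta\sum_s\operatorname{dist}(\phi_s,U)^2\le k/16$. The probability of an alarm on these tasks is at most $1/16$.*

It follows that the guess is unlikely to grow far beyond the size that the tasks require.

**Proposition 3.1.** *Run the estimator with budget $B$ on a deterministic sequence of at most $N$ tasks. Let $\kappa_n$ be the level announced before task $n$. Suppose that $\dim U\le m$ with $m\ge1$, and that $\sum_n\operatorname{dist}(\theta_n,U)^2\le N\Delta$. Put $\mu=m+d\sqrt{m/N}$. Then, for $p\in\{1,2\}$,*
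$$\mathbb E\sum_n\kappa_n^{p-2}\big(L\kappa_n^2+B\|\hat\theta_n-\theta_n\|^2\big)\lesssim LN\,(L^4\mu^2+B\Delta)^{p/2}.$$

The stopping rule of ATC converts these estimation bounds into a regret bound.

**Theorem 3.1.** *For every sequence of at most $N$ tasks, every $m\ge1$, every subspace $U$ with $\dim U\le m$ and every $b>0$, the regret of ATC satisfies*
$$R(\Theta)\lesssim L^4f(m)+\frac{L^2T}{b}\sum_n\operatorname{dist}(\theta_n,U)^2+T\sum_{n:\|\theta_n\|<b}\|\theta_n\|.$$

**Corollary 3.1.** *ATC satisfies (1) and is adaptively minimax optimal: for every profile $a$ and every $\beta\in[0,1]$,*
$$\sup_{\Theta\in\mathcal C(a,\beta)}R(\Theta)=O\big(L^4\rho(a,\beta)\big).$$

**Proof.** Suppose that all norms are at least $\beta$, and let $U$ attain $\Delta_m$. If $\Delta_m=0$, let $b\to0$ in Theorem 3.1. Otherwise take $b=\max(\beta,\sqrt{\Delta_m})$. The second term is then $L^2NT\psi_\beta(\Delta_m)$. The third term vanishes if $b=\beta$, and is at most $NT\sqrt{\Delta_m}=NT\psi_\beta(\Delta_m)$ otherwise. This proves (1). The bound on $\mathcal C(a,\beta)$ follows because $\psi_\beta$ is nondecreasing and $R(\Theta)\le2NT$. Theorem 2.1 gives optimality. ∎

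### 3.3 Unknown number of tasks

Restart ATC on consecutive blocks of $2,4,8,\dots$ tasks. Apply Theorem 3.1 to every block with the same $m$, $U$ and $b$. The first terms sum to $O(L^4f(m))$ because the block lengths are geometric. The other two terms are additive over tasks. So Theorem 3.1 and Corollary 3.1 also hold for an algorithm whose only inputs are the ellipsoid and $T$.

## 4 Conclusion

For lifelong linear bandits on ellipsoids, one efficient algorithm attains the minimax regret of every spectral class up to logarithmic factors. It needs no knowledge of the rank, the approximation error or the norms. We have not optimized the constants, which are large, or the power of $L$. The proof uses both the curvature of the action set and the fact that the tasks are fixed in advance. We do not address other action sets, or tasks chosen in response to the learner.

## Appendix A. Proofs for Section 3

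### A.1 Proof of Theorem 3.1

If $J=0$, then $T\lesssim L^2$, and the regret is at most $2NT\lesssim LN\sqrt T$. Assume $J\ge1$. We have $LB_j\le T$ for all $j\le J$, and $T\le128LB_J$ by maximality of $J$.

The calls to the first estimator cost $O(NL^2)$ in total. A task with $\|\theta_n\|<b$ costs at most $2T\|\theta_n\|$. It remains to bound the later rounds of the other tasks.

Consider a task $\theta$ with $\|\theta\|\ge b$ that reaches estimator $j$. Write $B=B_j$ and $e=\|\hat\theta-\theta\|$, and let $\kappa$ be the announced level. We charge to estimator $j$ the regret of what comes immediately after its call. This is the commit phase, the call to estimator $j+1$, or the remaining rounds if $j=J$.

If the task commits, Lemma A.1 and the stopping rule bound the charge by
$$\min\Big(\frac{\sqrt T\,Be^2}{2\kappa},\ \frac{2Te^2}{b}\Big).$$
If it does not commit, the charge is at most $256LB\|\theta\|$, and $\|\theta\|\le\kappa\sqrt T/B+e$. Using $LB\le T$, we obtain two bounds:
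$$LB\|\theta\|\le\sqrt T\big(L\kappa+\sqrt{LB}\,e\big)\le2\sqrt T\Big(L\kappa+\frac{Be^2}\kappa\Big),$$
$$LB\|\theta\|\le\frac{LB\|\theta\|^2}{b}\le\frac{2T}{bB}\big(L\kappa^2+Be^2\big).$$
In all cases, the charge is at most a constant times
$$\min\Big(\frac{\sqrt T}{\kappa},\frac{T}{bB}\Big)\big(L\kappa^2+Be^2\big).$$

The tasks that reach estimator $j$ are determined by estimators $1,\dots,j-1$. These use their own randomization and their own rounds. Conditionally on them, Proposition 3.1 applies with $\Delta=\frac1N\sum_n\operatorname{dist}(\theta_n,U)^2$.

If $B\Delta\le L^4\mu^2$, use it with $p=1$. The expected total charge to estimator $j$ is then $O(L^3N\mu\sqrt T)=O(L^3f(m))$. Otherwise use $p=2$, which gives $O(LNT\Delta/b)$. Summing over the $J\le L$ estimators proves the theorem. ∎

### A.2 Proof of Proposition 3.1

For $k<d$ we have $\max(1,Nk/(2d^2))\le G_k\le1+Nk/d^2$. Hence
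$$N\kappa(k)^2/3\le kd^2G_k\le N\kappa(k)^2.\tag{4}$$

**Error under one guess.** Consider a task of an epoch, and let $r=P^\perp_{S_{L-1}}\phi$. The subspace fitted at level $L$ contains both $P_{S_{L-1}}\phi$ and $P_{S_{L-1}}\phi+\operatorname{Re}\tilde r$. By (2) and (3), conditionally on the earlier tasks,
$$\mathbb E\|\hat\phi_L-\phi\|^2\le\min(\|r\|^2,2d^2)+5k^2\le\ell(r)/\eta+5k^2.$$

The score never exceeds $100D+1$, and an epoch has bounded length. Lemma 3.1 and optional stopping give
$$\mathbb E\sum_{\text{epoch}}\ell(r)\le216(100D+1)\lesssim kL,$$
conditionally on the history at the start of the epoch. At most $G_k$ epochs use the guess $k$. Let $q_k$ be the probability that this guess is used on at least one task. By (4),
$$\mathbb E\sum_{n:\,\kappa_n=\kappa(k)}\big(L\kappa_n^2+B\|\hat\theta_n-\theta_n\|^2\big)\lesssim q_k\,LN\kappa(k)^2.\tag{5}$$
This also holds when $k>B$ or $k\ge d$, since the conditional expectation of $B\|\hat\theta_n-\theta_n\|^2$ is then at most $k^2$.

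**Growth of the guess.** Let $k_*$ be the smallest power of two with $k_*\ge10^4mL^2$ and $\kappa(k_*)^2\ge B\Delta$. Since $\sqrt2\le\kappa(2k)/\kappa(k)\le2$,
$$\kappa(k_*)^2\lesssim L^4\mu^2+B\Delta.$$
We claim that $q_{2k}\le q_k/8$ for $k\ge k_*$. Only guesses that run epochs need an argument. For these, (4) gives
$$\eta\sum_n\operatorname{dist}(\phi_n,U)^2\le\eta N\kappa(k)^2\le kG_k/16.\tag{6}$$

At the start of an epoch, consider the longest initial run of at most $n_k$ remaining tasks on which $\eta\sum\operatorname{dist}(\phi_n,U)^2\le k/16$. Say that the epoch *fails* if it raises an alarm within this run. By Lemma 3.3, this has conditional probability at most $1/16$.

If the guess $2k$ is used, then $G_k$ epochs have ended and a task remains. To count these epochs, we use the following convention for the rule that doubles the guess: *the epochs with guess $k$ are run in groups of four, and $k$ is doubled once $G_k$ groups have ended.* That is, "$G_k$ of them" in Section 3.1 is to be read as $G_k$ groups, or $4G_k$ runs of Algorithm 1. This changes the constant in (5) by a factor of four and nothing else.

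An epoch that ends without failing is of one of two kinds.

- It has processed $n_k$ tasks. There are at most $N/n_k\le G_k$ such epochs.
- Its tasks have $\eta\sum\operatorname{dist}(\phi_n,U)^2>k/16$. By (6), there are at most $G_k$ such epochs.

So the guess $2k$ is used only if at least $2G_k$ of the $4G_k$ epochs fail. Given that $k$ is used, the expected number of failures is at most $G_k/4$. Markov's inequality proves the claim.

Consequently $\sum_kq_k\kappa(k)^p\lesssim\kappa(k_*)^p$ for $p\in\{1,2\}$. Multiply (5) by $\kappa(k)^{p-2}$ and sum over $k$. ∎

### A.3 Proof of Lemma 3.3

Run Algorithm 1 on all $n$ tasks, ignoring the alarm. Call $S_i$ *full* if its dimension is $k/4$. Let $\chi_{s,i}$ be the indicator that none of $S_1,\dots,S_i$ is full at the start of task $s$, with $\chi_{s,0}=1$. In a term with index $s$, all subspaces are taken at the start of task $s$. We prove by induction that
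$$\Lambda_i:=\mathbb E\sum_s\chi_{s,i}\,\ell(P^\perp_{S_i}\phi_s)\le D_i,\qquad0\le i\le L-1.$$
For $i=0$, this follows from $n\le d^2\le D_0$. Let $i\ge1$.

**Estimation error at level $i$.** Condition on all the randomness of the lower levels. The residuals $r_s=P^\perp_{S_{i-1}}\phi_s$ are then deterministic, and so is the initial run of tasks with $\chi_{s,i-1}=1$.

Let $V$ be the sum of $U$ and the final value of $S_{i-1}$. Then $\dim V\le m+k/4\le k/2$ and $\operatorname{dist}(r_s,V)\le\operatorname{dist}(\phi_s,U)$. So Lemma 3.2 applies on this run.

Put $\alpha_s=\eta\|r_s\|^2$ and $\delta_s=\eta\|r_s-P_{Q_s}r_s\|^2$. The fitted subspace contains $P_{S_{i-1}}\phi_s$, $\operatorname{Re}(P_{Q_s}r_s)$ and $\operatorname{Re}\tilde r_s$. By (2) and (3), conditionally on the past of level $i$,
$$\eta\,\mathbb E\|\hat\phi_{s,i}-\phi_s\|^2\le\min(\delta_s,2\varepsilon)+5\eta k^2\le\frac{2\delta_s}{1+\alpha_s}+2\varepsilon\ell(r_s)+5\eta k^2.$$
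For the last step, distinguish $\alpha_s\le1$ from $\alpha_s>1$. We have $n\le2d^2/k$ and $\Lambda_{i-1}\le2D_i$, so Lemma 3.2 yields
$$\mathcal E_i:=\eta\,\mathbb E\sum_s\chi_{s,i-1}\|\hat\phi_{s,i}-\phi_s\|^2\le8\varepsilon\Lambda_{i-1}+3kL\le16\varepsilon D_i+3kL.\tag{7}$$

**Storage at level $i$.** Let $v_s=P^\perp_{S_i}\hat\phi_{s,i}$ and $u_s=P_U\phi_s$. Call step $s$ *useful* if
$$\|v_s\|\ge\max\big(1,\,2\|\hat\phi_{s,i}-u_s\|\big).$$
By Lemma A.3, at most $13mL$ useful steps enlarge $S_i$. When $\chi_{s,i}=1$, an enlargement has conditional probability $\gamma_i\ell(v_s)$. Hence
$$\mathbb E\sum_{s\text{ useful}}\chi_{s,i}\ell(v_s)\le\frac{13mL}{\gamma_i}=\frac{1664\,mL^2}{k}D_i\le\frac{D_i}6.$$
On the other steps,
$$\ell(v_s)\le\eta+8\eta\|\hat\phi_{s,i}-\phi_s\|^2+8\eta\operatorname{dist}(\phi_s,U)^2.$$
Therefore $F_i:=\mathbb E\sum_s\chi_{s,i}\ell(v_s)\le D_i/6+8\mathcal E_i+k$.

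We also have $\ell(P^\perp_{S_i}\phi_s)\le2\ell(v_s)+2\eta\|\hat\phi_{s,i}-\phi_s\|^2$. With (7) and $D_i\ge200kL$, this gives
$$\Lambda_i\le2F_i+2\mathcal E_i\le\big(\tfrac13+288\varepsilon\big)D_i+56kL\le D_i.$$
This completes the induction, and also shows that $F_i\le D_i$.

**Probability of an alarm.** Suppose that some subspace becomes full, and let $S_i$ be one of the first to do so. All its $k/4$ enlargements occur at steps with $\chi_{s,i}=1$. By Markov's inequality and a union bound, this event has probability at most
$$\sum_{i=1}^{L-1}\frac{4\gamma_iF_i}{k}\le\frac1{32}.$$

Outside this event, the score is a partial sum of $\sum_s\chi_{s,L-1}Z_s$, where $Z_s$ is the audit of task $s$. By Lemma 3.1, the predictable part of this sum is nondecreasing, with expectation at most $\Lambda_{L-1}\le D$. It reaches $50D$ with probability at most $1/50$.

The martingale part has variance at most $2D+2n\eta^2d^2\le3D$. By Kolmogorov's maximal inequality, it reaches $50D$ with probability at most $1/100$. Finally, $1/32+1/50+1/100<1/16$. ∎

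### A.4 Proof of Lemma 3.2

In this proof, $X_s$ denotes the tracking matrix after step $s$. Put
$$\alpha_s=\eta\|r_s\|^2,\qquad\pi_s=\eta\|P_{Q_s}r_s\|^2,\qquad\delta_s=\alpha_s-\pi_s.$$
We bound $\mathbb E\log\det(X_n^*X_n)$ from both sides. All log-determinants below have integrable positive parts, because the probes have finite second moments.

**Decomposition of a wide probe.** Fix a step with $r\ne0$. Write $y_l=g_l^*r/\sqrt B+z_l$, and let $g_l^\perp$ be the component of $g_l$ orthogonal to $r$. Then $\tilde r=\lambda r+\xi'+\xi''$, where
$$\lambda=\frac dB\sum_l\frac{|g_l^*r|^2}{\|r\|^2},\qquad\xi'=\frac dB\sum_lg_l^\perp(g_l^*r),\qquad\xi''=\frac d{\sqrt B}\sum_lg_lz_l.$$
For $r=0$, set $\lambda=1$ and $\xi'=0$.

Let $|\omega|=1$. Multiplying every $g_l$ by $\omega$ shows that $(\lambda,\xi',\omega\xi'')$ has the same law as $(\lambda,\xi',\xi'')$. Multiplying every $g_l^\perp$ by $\omega$ shows that $(\lambda,\omega\xi')$ has the same law as $(\lambda,\xi')$.

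Each ratio $|g_l^*r|^2/\|r\|^2$ has law $\mathrm{Beta}(1,d-1)$. Its product with an independent $\mathrm{Gamma}(d,1)$ variable is standard exponential. So $\lambda$ is a conditional expectation of an average $\lambda'$ of $B$ independent standard exponentials. Jensen's inequality gives
$$\mathbb E\log\lambda\ge-\log\mathbb E(1/\lambda')=\log(1-1/B)\ge-2/B,\tag{8}$$
$$\mathbb P(\lambda>2)\le e^{-B}\,\mathbb Ee^{B\lambda'/2}=(2/e)^B.\tag{9}$$
The resulting bounds are trivial when $r=0$.

**Removing the noise.** Condition on $\lambda_1,\dots,\lambda_n$. Define
$$\Pi_s=I+\eta\lambda_sr_sr_s^\top,\qquad\Pi=\Pi_n\cdots\Pi_1,$$
and let the columns of $W$ be the top $k$ left singular vectors of $\Pi$. Since $(P_{Q_s}r_s)^*X_{s-1}=r_s^\top X_{s-1}$, the update reads
$$X_s=X_{s-1}+\eta(\lambda_sr_s+\xi_s'+\xi_s'')(r_s+\zeta_s)^*X_{s-1}.$$

Given the past, $\det(W^\top\Pi_n\cdots\Pi_{s+1}X_s)$ is a polynomial in the entries of $\bar\zeta_s$, $\xi_s''$ and $\xi_s'$. Jensen's formula implies that $\mathbb E\log|P(\omega)|\ge\log|P(0)|$ for every complex polynomial $P$ and a uniform phase $\omega$. Apply this to a random phase multiplying $\zeta_s$, then $\xi_s''$, then $\xi_s'$. By the invariances above, replacing these vectors by zero in this order cannot increase the expected log-modulus.

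This replaces $X_s$ by $\Pi_sX_{s-1}$. Iterating from $s=n$ down to $s=1$ gives
$$\mathbb E\log\det(X_n^*X_n)\ge\mathbb E\log|\det(W^\top X_n)|^2\ge\mathbb E\log|\det(W^\top\Pi X_0)|^2.$$

The last determinant is $\sigma_1(\Pi)\cdots\sigma_k(\Pi)$ times the determinant of a standard complex Gaussian $k\times k$ matrix. The squared modulus of the latter is a product of independent $\mathrm{Gamma}(j,1)$ variables, $j=1,\dots,k$. Its expected logarithm exceeds $-1$, since the first factor contributes minus Euler's constant and the others contribute positive terms. Removing the conditioning,
$$\mathbb E\log\det(X_n^*X_n)\ge2\,\mathbb E\sum_{i\le k}\log\sigma_i(\Pi)-1.\tag{10}$$
All singular values of $\Pi$ are at least $1$. In particular, $X_n$ and all earlier iterates have full rank almost surely.

**Lower bound on the volume.** If all $\lambda_s\le2$, Lemma A.2 applies to $v_s=\sqrt{\eta\lambda_s}\,r_s$ and gives
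$$\sum_{i\le k}\log\sigma_i(\Pi)\ge\sum_s\log(1+\lambda_s\alpha_s)-k/2.$$
Otherwise the left side is still nonnegative. The sum on the right is always at most $d^2L$, because $n\le d^2$, $\lambda_s\le d$ and $\alpha_s\le T$. By (9) and $B\ge4000L$, the exceptional event costs at most $d^4L(2/e)^B\le1/2$ in expectation.

By concavity,
$$\log(1+\lambda\alpha)\ge\log(1+\alpha)+\frac{\alpha}{1+\alpha}\log\lambda.$$
Combine this with (8), (10), $\alpha_s/(1+\alpha_s)\le\ell(r_s)$ and $4/B\le\varepsilon$. We obtain
$$\mathbb E\log\det(X_n^*X_n)\ge2\sum_s\log(1+\alpha_s)-\varepsilon\sum_s\ell(r_s)-k-2.\tag{11}$$

**Upper bound on the volume.** The Hadamard and Jensen inequalities give $\mathbb E\log\det(X_0^*X_0)\le k\log d$.

At step $s$, choose an orthonormal basis of $Q_s$ with $\tilde p_s=\|\tilde p_s\|q_1$. The update sends $q_1$ to $q_1+\eta\|\tilde p_s\|\tilde r_s$ and fixes the other basis vectors. By Hadamard's inequality,
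$$\Gamma_s:=\frac{\det(X_s^*X_s)}{\det(X_{s-1}^*X_{s-1})}\le1+2\eta\operatorname{Re}(\tilde p_s^*\tilde r_s)+\eta^2\|\tilde p_s\|^2\|\tilde r_s\|^2.$$
The two probes are independent given the past. So the conditional mean of $\Gamma_s$ is at most
$$1+2\pi_s+(\pi_s+\eta k^2)(\alpha_s+2\varepsilon)=(1+\alpha_s)^2-\delta_s(2+\alpha_s)+2\varepsilon\pi_s+\eta k^2(\alpha_s+2\varepsilon).$$
Use $\log\Gamma\le\log u+\Gamma/u-1$ with $u=(1+\alpha_s)^2$. This gives
$$\mathbb E\log\Gamma_s\le2\log(1+\alpha_s)-\frac{\mathbb E\delta_s}{1+\alpha_s}+2\varepsilon\ell(r_s)+\eta k^2.$$
Sum over $s$ and compare with (11):
$$\sum_s\frac{\mathbb E\delta_s}{1+\alpha_s}\le3\varepsilon\sum_s\ell(r_s)+k\log d+k+2+n\eta k^2.$$
Since $n\eta k^2\le2\varepsilon k$, the last four terms sum to at most $k(\log d+3)\le kL$. ∎

### A.5 Proof of Lemma 3.1

Put $u=\sqrt{\eta d}\,g^\top r$ and $\alpha=\eta\|r\|^2$. Then $\mathbb Eu^2=\alpha$ and $\mathbb Eu^4\le3\alpha^2$. The Paley–Zygmund inequality gives $\mathbb P(u^2\ge\alpha/2)\ge1/12$. Hence
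$$\ell(r)/24\le\mathbb E\min(u^2,1)\le\ell(r).$$

Write $\sqrt{\eta d}\,Y_l=u+\nu_l$. The variables $\nu_1,\nu_2,g$ are independent, and each $\nu_l$ is symmetric with variance at most $\eta d\le1/16$.

The function $h_l(u)=\mathbb E\operatorname{clip}(u+\nu_l)$ is odd, nondecreasing, $1$-Lipschitz and bounded by $1$. For almost every $u$ with $|u|\le1/2$, its derivative is at least $\mathbb P(|\nu_l|<1/2)\ge3/4$. So $h_l(u)$ has the sign of $u$, and
$$\min(|u|,1)/3\le|h_l(u)|\le\min(|u|,1).$$
Since $\mathbb E[Z\mid g]=h_1(u)h_2(u)$, the bounds on $\mathbb EZ$ follow. Finally,
$$\mathbb E[Z^2\mid g]\le\min(u^2+\eta d,1)^2\le2\min(u^2,1)+2\eta^2d^2.\qquad∎$$

### A.6 Technical lemmas

**Lemma A.1.** *For nonzero $\theta,\hat\theta$ with $e=\|\hat\theta-\theta\|$,*
$$\|\theta\|-\frac{\theta^\top\hat\theta}{\|\hat\theta\|}\le\min\Big(\frac{e^2}{2\|\hat\theta\|},\frac{2e^2}{\|\theta\|}\Big).$$

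**Proof.** The first bound follows from $e^2\ge2\|\theta\|\|\hat\theta\|-2\theta^\top\hat\theta$. For the second, the left side equals $\frac{\|\theta\|}2\big\|\theta/\|\theta\|-\hat\theta/\|\hat\theta\|\big\|^2$. The distance between the two unit vectors is at most $2e/\|\theta\|$. ∎

**Lemma A.2 (Growth of a product).** *Let $k<d$ be even and let $\dim V\le k/2$. Suppose that $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\sum_s\operatorname{dist}(v_s,V)^2\le k/8$. Then $\Pi=(I+v_nv_n^\top)\cdots(I+v_1v_1^\top)$ satisfies*
$$\sum_{i\le k}\log\sigma_i(\Pi)\ge\sum_s\log(1+\|v_s\|^2)-k/2.$$

**Proof.** Put $w_s=v_s/\sqrt{1+\|v_s\|^2}$, so that $(I+v_sv_s^\top)^{-1}=I-w_sw_s^\top$. The eigenvalues of $\sum_sw_sw_s^\top$ beyond the largest $k/2$ sum to at most $k/8$. So its $(k+1)$-th eigenvalue is at most $1/4$.

Let the columns of $Y$ be orthonormal eigenvectors for its $d-k$ smallest eigenvalues. Let $E$ have columns $Y^\top w_s$. Then $\|E\|_{\mathrm{op}}^2\le1/4$ and $\|E\|_F^2\le k/8$.

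Set $Y_n=Y$ and $Y_{s-1}=(I-w_sw_s^\top)Y_s$, so that $Y_0=\Pi^{-1}Y$. Let $K$ have columns $Y_s^\top w_s$. Telescoping gives $Y^\top Y_0=I-EK^\top$. Since $\|w_s\|\le1$, we also have
$$Y_{s-1}^\top Y_{s-1}\preceq Y_s^\top Y_s-Y_s^\top w_sw_s^\top Y_s.$$
Summing over $s$,
$$KK^\top\preceq I-Y_0^\top Y_0\preceq I-(Y^\top Y_0)^\top(Y^\top Y_0)\preceq EK^\top+KE^\top.$$
By the Cauchy–Schwarz inequality, $\|K^\top x\|\le2\|E^\top x\|$ for every $x$. So $EK^\top$ has operator norm at most $1/2$, and nuclear norm at most $2\|E\|_F^2\le k/4$.

The moduli of its eigenvalues are thus at most $1/2$, and they sum to at most $k/4$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
$$\prod_{i>k}\sigma_i(\Pi)^{-1}\ge|\det(Y^\top\Pi^{-1}Y)|=|\det(I-EK^\top)|\ge e^{-k/2}.$$
Multiply by $\det\Pi=\prod_s(1+\|v_s\|^2)$ and take logarithms. ∎

**Lemma A.3 (Counting useful directions).** *Let $\dim U\le m$, and let a subspace $S$ grow by successive additions of vectors $v=P_S^\perp\hat\phi$. Call an addition useful if some $u\in U$ with $\|u\|^2\le T$ satisfies $\|v\|\ge\max(1,2\|\hat\phi-u\|)$. There are at most $13m\log(1+T)\le13mL$ useful additions.*

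**Proof.** Identify $U$ with a matrix whose columns are an orthonormal basis of it, and let $M=U^\top P_S^\perp U+I/T$. As $S$ grows, $\log\det M$ does not increase, and its total decrease is at most $m\log(1+T)$.

Adding $q=v/\|v\|$ subtracts $yy^\top$ from $M$, where $y=U^\top q$. This lowers $\log\det M$ by
$$-\log(1-y^\top M^{-1}y)\ge y^\top M^{-1}y\ge\frac{(q^\top u)^2}{\|P_S^\perp u\|^2+\|u\|^2/T},$$
by the Cauchy–Schwarz inequality. For a useful addition, $q^\top u\ge\|v\|/2$, $\|P_S^\perp u\|\le3\|v\|/2$ and $\|u\|^2/T\le\|v\|^2$. The decrease is then at least $1/13$. ∎
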